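# Unknown Features and Input Channels Determine the Critical Growth Exponent in Online Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns online must act at states where its model has never been tested. If the dynamics grow superlinearly, one error can carry the state to a place where the next error is larger. We find the exact growth rate at which this becomes unavoidable. Consider $x_{t+1}=\Theta\phi(x_t)+Bu_t+w_t$ in any dimension, with Gaussian noise, $d$ known features of growth $|x|^b$, an unknown matrix $\Theta$, and an invertible matrix $B$ with $r$ unknown columns. The critical exponent is

$$b^*(d,r)=\min_{z>1}\Big\{z+\frac{z^{1-r}}{z^d-1}\Big\}.$$

Below it, constrained least squares has polylogarithmic expected regret for every feature map. At or above it, there is a smooth feature map for which every policy, on almost every system, lets the state grow doubly exponentially with positive probability. The formula contains the classical scalar thresholds $4$ and $3$.

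When $B$ is known, we also decide the question for each individual polynomial feature map, in any number of variables. In particular, general quadratic systems admit sublinear expected regret in dimension one and in no higher dimension.

## 1 Introduction

A standard model in learning-based control writes the unknown dynamics as a linear combination of known features:

$$x_{t+1}=\Theta\phi(x_t)+Bu_t+w_t. \tag{1}$$

The learner observes one trajectory, without resets, and tries to keep the state small. If it knew $\Theta$ and $B$, it could cancel the drift and leave only the noise. Its expected regret is therefore

$$\mathrm{Reg}_T=\mathbb E\sum_{t=0}^{T}\big(|x_t|^2-n\big), \tag{2}$$

where $n$ is the state dimension. Regret bounds usually assume bounded features, linear growth, or an a priori moment bound on the trajectory. These assumptions exclude even quadratic dynamics. We ask:

"How fast may the features of a multivariate system grow before no learning algorithm can control it, and how does the answer change when the effect of the inputs must also be learned?"

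The answer is the exponent $b^*(d,r)$. For $b<b^*(d,r)$, a certainty-equivalent least-squares controller has expected regret at most polylogarithmic in $T$ (Theorem 4.2). For $b\ge b^*(d,r)$, there is a feature map on which every policy has doubly exponential expected regret (Theorem 3.1). The failure persists when the parameters are known to lie in an arbitrarily small ball, and after any fixed amount of offline data.

The state dimension enters only through the unknown input channels. A single feature $1+|x|^2$ can be handled in every dimension when $B$ is known. When $B$ is unknown, it can be handled exactly in dimensions $n\le3$.

The lower bound comes from a race between growth and information. A large state reveals much about the parameters, but produces a still larger feature vector. With $d$ features, some direction has not been tested by the last $d-1$ observations. Each unknown input channel delays the useful information by one more step. Once $b\ge b^*$, a sufficiently large state starts a cascade that learning is unlikely ever to overtake.

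The upper bound looks only at times when the state sets a record. Each record forces a determinant to increase. We apply this fact to a nested family of subsets of the records and obtain the reverse of the inequality that drives the cascade.

The closest earlier work concerns a scalar state. Guo [1] proved that a system with one unknown coefficient is almost surely stabilizable exactly when $b<4$. Xie and Guo [2] found a polynomial obstruction for several coefficients with distinct exponents. It was proved sharp for bounded noise in [3] and for Gaussian noise in [4], and its sufficiency was extended to more general features in [5]. Li and Guo [6] showed that an unknown input gain lowers the one-coefficient threshold to $3$; see [7] for a survey. For $r=0$, our formula is what the Xie–Guo polynomial gives when its exponents are set equal. To our knowledge, no threshold was known for a vector state, or for an unknown gain with more than one feature. The earlier positive results are also pathwise or almost sure, so they do not bound (2).

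In learning theory, Kakade et al. [8] bound episodic regret under a moment assumption on the cost, and Boffi, Tu and Slotine [9] use bounded features. Li [10] treats nonlinear parameterizations under a linear-growth condition. Chen and Hazan [11] show that even linear systems can impose a start-up cost exponential in the dimension. Our use of a Gaussian prior and determinant ratios follows [1, 2]. The observation that a rare superlinear cascade destroys every moment appears for Euler schemes in [12] and for diffusion samplers in [13].

## 2 Setup

In (1), states and inputs lie in $\mathbb R^n$, and $x_0,w_0,w_1,\ldots$ are independent $N(0,I_n)$ vectors. The known measurable map $\phi:\mathbb R^n\to\mathbb R^d$ satisfies

$$|\phi(x)|\le\langle x\rangle^b,\qquad \langle x\rangle=(1+|x|^2)^{1/2},\qquad b>0. \tag{3}$$

A constant factor in (3) can be absorbed into $\Theta$.

Write $B=[B_1\ B_2]$. The $r$ columns of $B_1$ are unknown, where $0\le r\le n$. The matrix $B_2$ is known and has full column rank. The unknown parameter is

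$$M=[\Theta\ B_1]\in\mathbb R^{n\times(d+r)}.$$

A policy chooses $u_t$ measurably from $x_0,\ldots,x_t$ and an independent random seed. These variables generate the $\sigma$-field $\mathcal F_t$.

Split $u_t=(v_t,v_t')$ according to the columns of $B$, and put

$$\psi_t=\begin{pmatrix}\phi(x_t)\\ v_t\end{pmatrix},\qquad \xi_t=M\psi_t+B_2v_t'.$$

Then $x_{t+1}=\xi_t+w_t$ and $\mathrm{Reg}_T=\mathbb E\sum_{t<T}|\xi_t|^2$. Define

$$V_t=I+\sum_{s<t}\psi_s\psi_s^\top,\qquad \sigma_t^2=1+\psi_t^\top V_t^{-1}\psi_t=\frac{\det V_{t+1}}{\det V_t}. \tag{4}$$

Both halves of the proof use one change of coordinates. Fix $P\in\mathbb R^{r\times n}$ with orthonormal rows and $PB_2=0$. The matrix $D=PB_1$ is invertible exactly when $B$ is. We have

$$L\psi_t=\begin{pmatrix}\phi(x_t)\\ P\xi_t\end{pmatrix},\qquad L=\begin{pmatrix}I_d&0\\ P\Theta&D\end{pmatrix}. \tag{5}$$

In these coordinates, the input part of the regressor is a projection of the next state, up to noise. For $r=0$, empty blocks are omitted and empty determinants equal one.

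The threshold is encoded by the power series

$$q(y)=1-by+\sum_{m\ge1}y^{r+md}. \tag{6}$$

For $z>1$, we have $z\,q(1/z)=z+z^{1-r}/(z^d-1)-b$. Hence $q>0$ on $(0,1)$ exactly when $b<b^*(d,r)$.

**Notation.** We write $X_t=\max_{0\le s\le t}\langle x_s\rangle$ and $\|v\|_A^2=v^\top Av$. The law of the trajectory with parameter $M$ is $\mathbb P_M$. Scalar sequences are extended by zero to negative indices. A series $q(y)=\sum_jq_jy^j$ acts on a sequence by $(qH)_t=\sum_jq_jH_{t-j}$. The constant $C$ may change from line to line.

## 3 Failure at and above the critical exponent

The controller may choose inputs of any size. It can excite the system deliberately, or accept a large predictable state in return for a small prediction error. We therefore need a bound on what it learns that holds for every choice of inputs.

For $z>1$, define the escape event

$$\mathcal E_z=\Big\{\log X_t\ge\frac{z^t}{t+1}\ \text{ for every }t\ge0\Big\}.$$

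### 3.1 One feature map that defeats every policy

**Theorem 3.1 (Escape under every policy).** *Let $b\ge b^*(d,r)$, and fix $z>1$ with $q(1/z)\le0$. Let*

$$\phi(x)=\frac{\langle x\rangle^b}{\sqrt d}\big(1,\cos x^{(1)},\ldots,(\cos x^{(1)})^{d-1}\big)^\top, \tag{7}$$

*where $x^{(1)}$ is the first coordinate. This map satisfies (3), and the following hold.*

1. *Almost every system fails. For every policy, $\mathbb P_M(\mathcal E_z)>0$ for Lebesgue-almost every $M$.*
2. *Small uncertainty does not help. For every Borel set $\mathcal M$ of positive Lebesgue measure, there is $p_0>0$ such that every policy has $\mathbb P_M(\mathcal E_z)\ge p_0$ for some $M\in\mathcal M$.*
3. *Moments and regret diverge. If $\mathbb P_M(\mathcal E_z)\ge p_0>0$, then for all $T$ and $p>0$,*

$$\mathbb E X_T^p\ge p_0\,e^{pz^T/(T+1)},\qquad \mathrm{Reg}_T\ge p_0\,e^{2z^T/(T+1)}-n(T+1)-1.$$

Since $p_0$ in part 2 does not depend on the policy, the bound also covers policies that know $T$.

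**Proof.**

**Step 1: randomize the system.** Give $M$ independent standard Gaussian entries, so that $D$ is almost surely invertible. Until Step 6, draw $x_0\sim N(0,R^2I_n)$ with $R\ge1$, independently of $M$. We show that the probability of $\mathcal E_z$ tends to one as $R\to\infty$, uniformly over policies.

By Bayes' formula, the rows of $M$ given $\mathcal F_t$ are independent Gaussians with covariance $V_t^{-1}$. Consequently,

$$x_{t+1}\mid\mathcal F_t\ \text{ is Gaussian with covariance }\sigma_t^2I_n. \tag{8}$$

Let $J$ consist of the first $d$ columns of $L^{-1}$, and set

$$J=\begin{pmatrix}I_d\\-D^{-1}P\Theta\end{pmatrix},\qquad \Gamma_t=J^\top V_t^{-1}J,\qquad \ell_t=-\tfrac12\log\lambda_{\max}(\Gamma_t).$$

The vector $J\phi(x_t)$ is the regressor of the input that cancels the drift. Thus $\ell_t$ measures the logarithmic precision along such inputs, in the least explored direction. It is nondecreasing in $t$.

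**Step 2: exclude accidental cancellation.** Put

$$Z_t=I_r+\sum_{s=1}^t(Px_s)(Px_s)^\top.$$

For $r\ge1$, let $a_t$ be $P^\top$ times a unit eigenvector for the smallest eigenvalue of $Z_t$. For $r=0$, let $a_t$ be any fixed unit vector. Let $k_t$ be a unit eigenvector for the largest eigenvalue of $\Gamma_t$. All choices are made measurably.

For $\varepsilon\in(0,1)$ and $\varepsilon_t=\varepsilon2^{-t}$, consider the event on which, for all $t\ge0$,

$$\|M\|,\ \|D^{-1}\|\le\varepsilon^{-1},\qquad |x_0|\ge\varepsilon R,\qquad |w_t|\le\varepsilon_t^{-1}, \tag{9}$$

$$|a_t^\top x_{t+1}|\ge\varepsilon_t\sigma_t, \tag{10}$$

$$|k_t^\top\phi(x_t)|\ge\varepsilon_t\langle x_t\rangle^b. \tag{11}$$

The probability of (9) tends to one as $\varepsilon\to0$. Since $a_t$ is an $\mathcal F_t$-measurable unit vector, (8) shows that (10) fails at time $t$ with probability at most $\varepsilon_t$.

For (11) with $t\ge1$, condition instead on $M$ and $\mathcal F_{t-1}$. This determines $\Gamma_t$ and $k_t$, while $x_t$ has law $N(\xi_{t-1},I_n)$. Lemma A.2 bounds the failure probability by $C\varepsilon_t^{1/(2d)}$. At $t=0$, condition on $M$ alone and use the same lemma.

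A union bound shows that (9)–(11) hold with probability tending to one as $\varepsilon\to0$, uniformly in $R$ and the policy. We work on this event in Steps 3–5. Constants there may depend on $\varepsilon,n,d,r,b,z$, but not on $t$, $R$ or the policy.

**Step 3: bound the next state from below.** By (5), $\psi_t=J\phi(x_t)+(0,D^{-1}P\xi_t)$. Since $V_t\succeq I$, (9)–(11) give

$$\varepsilon_te^{-\ell_t}\langle x_t\rangle^b
\le\|J\phi(x_t)\|_{V_t^{-1}}
\le\sigma_t+\varepsilon^{-1}\big(|x_{t+1}|+|w_t|\big)
\le3\varepsilon_t^{-2}\langle x_{t+1}\rangle.$$

Let $h_t=\log X_t$ and $H_t=\sum_{s=0}^th_s$. Apply the last inequality at a time $s\le t$ that attains $X_t$. Since $\ell_s\le\ell_t$,

$$h_{t+1}\ge bh_t-\ell_t-C(t+1). \tag{12}$$

**Step 4: bound the useful information.** We claim that

$$-\tfrac12\log\det\Gamma_t\le H_{t-r}+C(t+1)^2. \tag{13}$$

If $r=0$, the left side is $\sum_{s<t}\log\sigma_s$, and (10) proves the claim.

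Suppose $r\ge1$. The matrix $\Gamma_t$ is the upper left block of $(LV_tL^\top)^{-1}$. The lower right block of $LV_tL^\top$ is

$$\widetilde Z_t=PMM^\top P^\top+\sum_{s<t}(P\xi_s)(P\xi_s)^\top.$$

The Schur complement formula gives

$$\det\Gamma_t=\frac{\det\widetilde Z_t}{(\det D)^2\det V_t}. \tag{14}$$

We have $x_{s+1}=\xi_s+w_s$ and $PMM^\top P^\top\succeq DD^\top\succeq\varepsilon^2I_r$. Therefore

$$Z_t\preceq\Big[2+\varepsilon^{-2}\Big(1+2\sum_{s<t}|w_s|^2\Big)\Big]\widetilde Z_t\preceq e^{C(t+1)}\widetilde Z_t. \tag{15}$$

Some unit vector in $\mathbb R^r$ is orthogonal to every $Px_j$ with $\max\{1,s-r+2\}\le j\le s$. Testing $Z_s$ on it gives

$$\lambda_{\min}(Z_s)\le(s+1)e^{2h_{s-r+1}}.$$

By the choice of $a_s$ and (10),

$$\frac{\det Z_{s+1}}{\det Z_s}
=1+\|Px_{s+1}\|_{Z_s^{-1}}^2
\ge\frac{\varepsilon_s^2\sigma_s^2}{(s+1)e^{2h_{s-r+1}}}.$$

Multiply over $s<t$ and use (4). This yields

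$$\tfrac12\log\frac{\det V_t}{\det Z_t}\le H_{t-r}+C(t+1)^2.$$

Together with (14) and (15), it proves (13).

**Step 5: solve the growth inequality.** The matrix $\Gamma_t-\Gamma_{t+j}$ is positive semidefinite and has rank at most $j$. For $0\le j<d$, interlacing shows that $\lambda_{\max}(\Gamma_{t+j})$ is at least the $(j+1)$st largest eigenvalue of $\Gamma_t$. Hence (13) implies

$$\ell_t+\cdots+\ell_{t+d-1}\le H_{t-r}+C(t+1)^2. \tag{16}$$

Since $\Gamma_0=J^\top J\succeq I_d$, interlacing also gives $\ell_j\le0$ for $j<d$.

Divide $\{0,\ldots,t-1\}$ into blocks of length $d$, starting from the right. Apply (16) to each full block. Any remaining indices are smaller than $d$, so

$$\sum_{s<t}\ell_s\le\sum_{m\ge1}H_{t-r-md}+C(t+1)^3.$$

Summing (12) over the same indices gives

$$(qH)_t=H_t-bH_{t-1}+\sum_{m\ge1}H_{t-r-md}\ge h_0-C(t+1)^3. \tag{17}$$

Here $h_0\ge\log(\varepsilon R)$. For all sufficiently large $R$, Lemma A.1(a) gives $H_t\ge z^t$ for every $t$. Since $h_t$ is nondecreasing, $h_t\ge z^t/(t+1)$. Thus $\mathcal E_z$ holds, which proves the claim in Step 1.

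**Step 6: restore the initial law.** Let $\pi$ be the Gaussian prior and $\mu=\pi(\mathcal M)>0$. Choose $R$ so that $\mathcal E_z$ fails with probability at most $\mu/4$ under every policy. Choose a ball with $N(0,R^2I_n)$-mass at least $1-\mu/4$. Then, with probability at least $\mu/2$, the event $\mathcal E_z$ holds, $M\in\mathcal M$, and $x_0$ lies in this ball.

On the ball, the density of $N(0,I_n)$ with respect to $N(0,R^2I_n)$ is at least some $c>0$. For the original initial law, therefore,

$$\int_{\mathcal M}\mathbb P_M(\mathcal E_z)\,\pi(dM)\ge c\mu/2.$$

This proves part 2 with $p_0=c/2$. For a fixed policy, the Borel set $\{M:\mathbb P_M(\mathcal E_z)=0\}$ must then be null, which proves part 1. Part 3 follows from the definition of $\mathcal E_z$ and from $\sum_{t\le T}|x_t|^2\ge X_T^2-1$. ∎

### 3.2 Consequences of the threshold

**Offline data and a safe start.** The random initial state is not the source of the failure. The noise can play the same role one step later.

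**Corollary 3.2 (No finite warm start suffices).** *In Theorem 3.1, let $x_0$ be any fixed point. Allow the policy a fixed finite number of preliminary transitions of (1), with independent noise, at states and inputs of its choice. For every policy and almost every $M$, with positive probability,*

$$\liminf_{t\to\infty}\frac1t\log\log X_t\ge\log z.$$

**Proof.** Given the seed, the preliminary observations and $x_1$ have a strictly positive joint density. Replace their law by that of independent standard Gaussians, and keep all later transitions unchanged. For each $M$, the old and new laws have the same null sets. Under the new law, the preliminary observations are part of the seed and $x_1$ is a standard Gaussian initial state. Apply Theorem 3.1(1) from time one. ∎

**Dependence on dimension.** The next statement uses Theorem 4.2 for its positive assertions.

**Corollary 3.3 (Values of the exponent).** *We have*

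$$b^*(d,0)=\frac{(d+1)^{1+1/d}}d,\qquad b^*(1,1)=3,\qquad b^*(2,2)=2.$$

*For $m=d+r\ge2$, the difference $b^*(d,r)-1$ is of order $(\log m)/m$. The single feature $\phi(x)=1+|x|^2$ admits polylogarithmic expected regret in every dimension if $r=0$. If $r=n$, it admits polylogarithmic expected regret for $n\le3$, and satisfies the conclusions of Theorem 3.1 for $n\ge4$.*

**Proof.** The first two minima occur at $z^d=d+1$ and $z=2$. For the third,

$$z+\frac1{z(z^2-1)}-2=\frac{(z^2-z-1)^2}{z(z^2-1)}.$$

In general,

$$z^{1-m}\le\frac{z^{1-r}}{z^d-1}\le\frac{z^{2-m}}{z-1}.$$

Taking $z=m^{2/m}$ gives $b^*-1\le C(\log m)/m$. Conversely, either $z-1\ge(\log m)/(2m)$, or $z^{1-m}\ge m^{-1/2}\ge(\log m)/m$.

The feature $1+|x|^2$ is (7) with $d=1$ and $b=2$. We have $b^*(1,0)=4$. Also $b^*(1,3)>2$, because $(2-z)(z-1)z^2<1$ on $(1,2)$. Taking $z=5/3$ gives $b^*(1,4)\le5/3+81/250<2$. Finally, $b^*$ is nonincreasing in $r$. ∎

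### 3.3 An obstruction for individual polynomial feature maps

The map (7) is a worst case under the growth bound. When $B$ is known, we can treat each polynomial feature map separately.

Suppose the features are linearly independent polynomials on $\mathbb R^n$. Gaussian elimination gives a basis $\phi_1,\ldots,\phi_d$ of their span whose leading homogeneous parts are linearly independent. Changing the basis only reparameterizes $\Theta$. Let the degrees be $b_1\ge\cdots\ge b_d$, put $b_{d+1}=0$, and define

$$q_\phi(y)=1-(1-y)\sum_{i=1}^db_iy^i=1-b_1y+\sum_{i=1}^d(b_i-b_{i+1})y^{i+1}. \tag{18}$$

For distinct exponents, this is the polynomial of Xie and Guo [2] with its coefficients reversed.

**Theorem 3.4 (Polynomial systems).** *Let $r=0$. If $q_\phi(1/z)\le0$ for some $z>1$, then all three conclusions of Theorem 3.1 hold for $\phi$.*

**Proof.** The hypothesis forces $b_1\ge1$. We use the Carbery–Wright inequality [14]: a nonzero polynomial $f$ of degree at most $k\ge1$ in a standard Gaussian vector $g$ satisfies

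$$\mathbb P\big(|f(g)|\le\varepsilon\|f(g)\|_{L^2}\big)\le Ck\varepsilon^{1/k}.$$

Let $f=\sum_{i\ge j}c_i\phi_i$. The part of degree $b_j$ in $g\mapsto f(x+\sigma g)$ is $\sigma^{b_j}$ times the part of degree $b_j$ in $f$. Independence of the leading parts and equivalence of norms give $\|f(x+\sigma g)\|_{L^2}\ge c|c_j|\sigma^{b_j}$. Thus, uniformly in $x$, $\sigma>0$ and the coefficients,

$$\mathbb P\big(|f(x+\sigma g)|<\varepsilon|c_j|\sigma^{b_j}\big)\le C\varepsilon^{1/b_1}. \tag{19}$$

Use the prior and initial law from Step 1 above, and put $\sigma_{-1}=R$. For $1\le j\le m\le d$ and $t\ge m-j$, define

$$\Delta_{j,m}(t)=\det\big[\phi_i(x_{t-k})\big]_{j\le i\le m,\ 0\le k\le m-j},\qquad \Delta_{m+1,m}=1.$$

As a function of $x_t$, this is a combination of $\phi_j,\ldots,\phi_m$ with coefficients determined by earlier states. The coefficient of $\phi_j$ is $\Delta_{j+1,m}(t-1)$. By (8), (19) and a union bound, the inequalities

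$$|\Delta_{j,m}(t)|\ge\varepsilon_t\sigma_{t-1}^{b_j}|\Delta_{j+1,m}(t-1)|,\qquad |x_t|\ge\varepsilon_t\sigma_{t-1} \tag{20}$$

all hold with probability tending to one as $\varepsilon\to0$, uniformly in $R$ and the policy.

Set $s_t=\log\sigma_{t-1}$ for $t\ge0$, and $H_t=\sum_{j\le t}s_j$. By the Cauchy–Binet formula, $\det V_{t+1}\ge\Delta_{1,m}(t)^2$. Take $m=\min\{d,t+1\}$ and iterate (20):

$$H_{t+1}-s_0=\tfrac12\log\det V_{t+1}\ge\sum_{i=1}^db_is_{t+1-i}-C(t+1).$$

Hence $(q_\phi H)_t\ge\log R-C(t+1)$ for all $t\ge0$. For large $R$, Lemma A.1(a) gives $H_t\ge z^t(\log R-C)$. The second inequality in (20) gives

$$\log X_t\ge\frac{H_t}{t+1}-C(t+1).$$

For large $R$, this is at least $z^t/(t+1)$ for every $t$. Step 6 of the previous proof now applies without change. ∎

Corollary 4.3 proves the converse. For example, take all polynomials of degree at most two. For $n=1$, we have $q_\phi(y)=(1-y)^2+y^3>0$. For $n=2$, we have $q_\phi(y)=1-2y+y^4+y^6$, which is negative at $y=0.7$. Increasing $n$ only decreases $q_\phi$ on $(0,1)$.

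## 4 Stability from constrained least squares

We now assume that $M$ lies in a known compact set $\mathcal M$ on which $B$ is invertible. Constants in this section depend only on $n,d,r,b,B_2$ and $\mathcal M$. In particular, they are uniform over feature maps satisfying (3).

### 4.1 The controller

At time $t$, choose measurably

$$\widehat M_t\in\arg\min_{M'\in\mathcal M}\sum_{s<t}|x_{s+1}-B_2v_s'-M'\psi_s|^2.$$

With the corresponding matrices $\widehat\Theta_t$ and $\widehat B_t$, apply

$$u_t=-\widehat B_t^{-1}\widehat\Theta_t\phi(x_t). \tag{21}$$

This policy needs neither $b$ nor the horizon. It satisfies

$$\xi_t=(M-\widehat M_t)\psi_t,\qquad |\psi_t|+|\xi_t|\le CX_t^b. \tag{22}$$

The second bound follows from compactness. By itself it still permits doubly exponential growth.

### 4.2 A deterministic bound on records

The next proposition shows that growth must stop if every large state is matched by a large determinant ratio.

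**Proposition 4.1 (Bounded amplification).** *Let $b<b^*(d,r)$ and $\beta\ge1$. Suppose a trajectory of (21) satisfies*

$$\langle x_0\rangle\le\beta,\qquad |w_t|\le\beta,\qquad \langle x_{t+1}\rangle\le\beta\sigma_t\qquad(0\le t<T). \tag{23}$$

*Then $X_T\le C\beta^C$, with $C$ independent of $T$.*

**Proof.**

**Step 1: select the records.** Put $\Lambda=\log\beta+d+r$ and $h_0=K\Lambda$, where $K>0$ will be fixed in Step 4. The constants in Steps 1–3 do not depend on $K$.

Let $t_1<\cdots<t_N$ be the times $t<T$ at which

$$\langle x_{t+1}\rangle>\max\{X_t,e^{h_0+\Lambda}\}.$$

Set $h_j=\log\langle x_{t_j+1}\rangle-\Lambda$ and $H_k=\sum_{j=1}^kh_j$. Then $h_0<h_1<\cdots<h_N$, and

$$X_{t_j}\le e^{h_{j-1}+\Lambda},\qquad X_T\le e^{h_N+\Lambda}. \tag{24}$$

By (22) and (23), $\langle x_{t+1}\rangle\le C\beta X_t^b$. Hence

$$g_j:=bh_{j-1}-h_j\ge-C\Lambda. \tag{25}$$

**Step 2: compare volumes on an arbitrary subset.** We claim that every $S\subset\{1,\ldots,N\}$ contains disjoint sets $A,A'$, with $|A|\le d$ and $|A'|\le r$, such that

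$$\sum_{j\in S\setminus(A\cup A')}h_j\le\sum_{j\in A}g_j+C\Lambda. \tag{26}$$

Let $U=I+\sum_{j\in S}\psi_{t_j}\psi_{t_j}^\top$, and add its summands in increasing order of $j$. Just before index $j$ is added, the partial sum is at most $V_{t_j}$ in the semidefinite order. Adding it therefore multiplies the determinant by at least $\sigma_{t_j}^2$. By (23),

$$\sum_{j\in S}h_j+(d+r)|S|\le\tfrac12\log\det U. \tag{27}$$

Let $\Xi$ have rows $(L\psi_{t_j})^\top$ for $j\in S$. Since $L$ and $L^{-1}$ are bounded on $\mathcal M$,

$$\det U\le C\det(I+\Xi^\top\Xi).$$

By Cauchy–Binet, the last determinant is the sum of the squares of all square minors of $\Xi$, including the empty minor. Expand the minors. Each resulting product assigns some of the columns to distinct rows. There are at most $(|S|+1)^{d+r}\le e^{(d+r)|S|}$ such assignments.

By (5), (23) and (24), the first $d$ entries of row $j$ have absolute value at most $e^{b(h_{j-1}+\Lambda)}$. The last $r$ have absolute value at most $2e^{h_j+\Lambda}$. Take a product of largest absolute value. Let $A$ and $A'$ be the rows it uses in these two groups of columns. Then

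$$\tfrac12\log\det U\le(d+r)|S|+\sum_{j\in A}bh_{j-1}+\sum_{j\in A'}h_j+C\Lambda. \tag{28}$$

Combining (27) and (28) proves (26).

**Step 3: delete rows and repeat.** The gaps $g_j$ need not be monotone, so one large gap could satisfy (26) for many sets $S$. We delete each gap after it has been used.

Fix $1\le k\le N$ and put $S_1=\{1,\ldots,k\}$. For $m=1,\ldots,k$, apply (26) to $S_m$, obtaining $A_m,A_m'$, and put $S_{m+1}=S_m\setminus A_m$.

At stage $m$, the left side of (26) omits at most $md+r$ of the original indices. Since the $h_j$ are positive and increasing, it is at least $H_{k-r-md}$. The sets $A_m$ are disjoint. Sum over $m$, and use (25) for the indices that belong to no $A_m$:

$$\sum_{m\ge1}H_{k-r-md}\le\sum_{j=1}^kg_j+C_0\Lambda k
=bh_0+bH_{k-1}-H_k+C_0\Lambda k.$$

Thus

$$(qH)_k\le bh_0+C_0\Lambda k. \tag{29}$$

This is the reverse of (17), with the same series $q$.

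**Step 4: use positivity of the series.** Let $q_{[m]}(y)=1-by+\sum_{i=1}^my^{r+id}$. These polynomials increase with $m$ on $[0,1]$. Their limit is positive on $[0,1)$ and infinite at $1$. By compactness, $q_{[m]}>0$ on $[0,1]$ for all large $m$. If also $m\ge b$, then $q_{[m]}(y)\ge1$ for $y\ge1$. Fix such an $m$.

Since $H\ge0$, (29) remains true with $q_{[m]}$ in place of $q$. Lemma A.1(b) gives

$$H_N\le C_1(bh_0+C_0\Lambda N).$$

Choose $K=2C_0C_1$. Then $C_0C_1\Lambda N=Nh_0/2\le H_N/2$, so $H_N\le2C_1bh_0$. It follows that $h_N\le C\Lambda$, which is also true when $N=0$. Now (24) completes the proof. ∎

### 4.3 Expected regret

**Theorem 4.2 (Polylogarithmic regret below the threshold).** *Let $b<b^*(d,r)$. There is $C<\infty$ such that the following holds for every $\phi$ satisfying (3), every $M\in\mathcal M$, every $T\ge2$ and every $\delta\in(0,1/2]$. Under (21), with probability at least $1-\delta$,*

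$$X_T+\sum_{t<T}|\xi_t|^2\le C\big(\log(T/\delta)\big)^C. \tag{30}$$

*Consequently, $\mathrm{Reg}_T\le C'(\log T)^C$, and $\mathbb EX_T^p\le C_p(\log T)^{Cp}$ for every $p>0$.*

**Proof.** We use the self-normalized inequality of [15, Theorem 1]. If each $\eta_s$ is standard normal given the past, and $\psi_s$ is determined by that past, then with probability at least $1-\delta'$,

$$\Big\|\sum_{s<t}\eta_s\psi_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta')\qquad\text{for all }t.$$

Apply it to each noise coordinate with $\delta'=\delta/(2n)$. Except on a further event of probability $\delta/2$, Gaussian tail bounds give

$$|x_0|,\ \max_{t<T}|w_t|\le\omega:=\sqrt{2n\log\big(4n(T+1)/\delta\big)}.$$

Work on the event where all these bounds hold.

Write $\Delta_t=\widehat M_t-M$. Comparing the least-squares objective at $\widehat M_t$ and $M$ gives

$$\sum_{s<t}|\Delta_t\psi_s|^2\le2\Big\langle\Delta_t,\sum_{s<t}w_s\psi_s^\top\Big\rangle_F.$$

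Add $\|\Delta_t\|_F^2\le\operatorname{diam}(\mathcal M)^2$, apply Cauchy–Schwarz, and solve the resulting quadratic inequality. For $t\le T$,

$$\|\Delta_tV_t^{1/2}\|_F\le\beta_0:=\operatorname{diam}(\mathcal M)+2\sqrt{n\log\det V_T+2n\log(2n/\delta)}.$$

By (22),

$$|\xi_t|\le\beta_0\|\psi_t\|_{V_t^{-1}}. \tag{31}$$

Thus (23) holds with $\beta=1+\omega+\beta_0$. Proposition 4.1 is deterministic, so it applies to this random $\beta$.

Put $\tau=\log(T/\delta)\ge1$. By (22), $\log\det V_T\le C(\tau+\log X_T)$, and so $\beta^2\le C(\tau+\log X_T)$. Proposition 4.1 now gives

$$\log X_T\le C+C\log\tau+C\log(1+\log X_T).$$

The last term is at most $\frac12\log X_T+C$. Hence $X_T\le C\tau^C$.

Finally, $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$. Using (4), (22) and (31),

$$\sum_{t<T}|\xi_t|^2
\le\big(\beta_0^2+CX_T^{2b}\big)\sum_{t<T}\min\{1,\|\psi_t\|_{V_t^{-1}}^2\}
\le2\big(\beta_0^2+CX_T^{2b}\big)\log\det V_T.$$

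This proves (30). The policy does not depend on $\delta$, so integrating the tail bound gives the bounds in expectation. ∎

The proof uses the features only through the bound $|\phi(x_t)|\le X_t^b$. It therefore also covers time-varying features, and features that depend on past states, whenever this bound holds.

**Corollary 4.3 (The polynomial criterion is exact).** *In the setting of Section 3.3, suppose $r=0$ and $q_\phi>0$ on $(0,1)$. Then the conclusions of Theorem 4.2 hold, with constants that may depend on $\phi$.*

**Proof.** Rescale the basis so that $|\phi_i(x)|\le\langle x\rangle^{b_i}$, and follow the proof of Proposition 4.1 with $b=b_1$. In Step 2, take $S=\{1,\ldots,k\}$. The entry in row $j$ and column $i$ is bounded by $e^{b_i(h_{j-1}+\Lambda)}$. The rearrangement inequality pairs the largest degrees with the latest rows, so

$$H_k\le\sum_{i\le\min\{d,k\}}b_ih_{k-i}+C\Lambda.$$

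Thus $(q_\phi H)_k\le b_1h_0+C\Lambda$. By (18), $q_\phi\ge1$ on $[1,\infty)$, so $q_\phi$ is positive on $[0,\infty)$. Lemma A.1(b), with $K=1$, gives $H_N\le C\Lambda$. The conclusion of Proposition 4.1 follows, and the proof of Theorem 4.2 applies unchanged. ∎

## 5 Discussion

Theorems 3.1 and 4.2 determine the critical growth exponent for every $n,d,r$, including the behavior at the exponent itself. Worst-case expected regret jumps there from polylogarithmic to doubly exponential. Since $b^*(d,r)\to1$ as $d+r$ grows, the linear-growth assumptions in general regret bounds are close to necessary for large models.

The results concern fully actuated systems with Gaussian noise and a state cost. We have not determined the best power of $\log T$ below the threshold. When $r>0$, the threshold is a worst case over feature maps, and an exact criterion for each polynomial map remains open. Degrees may not suffice for such a criterion, because a controller can temporarily ignore coordinates on which the features do not depend.

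## Appendix A. Auxiliary estimates

**Lemma A.1 (Comparison for sequences).**

*(a) Let $q(y)=1-by+\sum_{j\ge1}c_jy^j$ with $c_j\ge0$, and suppose $q(1/z)\le0$ for some $z>1$. Put $C_z=\sum_{j\ge0}(j+1)^3z^{-j}$. Let $E\ge0$ and $a\ge C_zE$. If $(qH)_t\ge a-E(t+1)^3$ for all $t\ge0$, then $H_t\ge z^t(a-C_zE)$ for all $t\ge0$.*

*(b) Let $q$ be a polynomial that is positive on $[0,\infty)$, with $q(0)=1$. There is $C_q<\infty$ such that, for every $E\ge0$, every nonnegative sequence with $(qH)_k\le E$ for $0\le k\le N$ satisfies $H_N\le C_qE$.*

**Proof.** (a) Let $G_t$ be the coefficients of the formal series $1/q$. Then $G_0=1$ and

$$G_t=bG_{t-1}-\sum_{j\ge1}c_jG_{t-j}\qquad(t\ge1).$$

We show by induction that $G_t\ge zG_{t-1}$. If this holds at all earlier indices, then $0\le G_{t-j}\le z^{1-j}G_{t-1}$ for $j\ge1$. Hence

$$G_t\ge\Big(b-\sum_{j\ge1}c_jz^{1-j}\Big)G_{t-1}=z\big(1-q(1/z)\big)G_{t-1}\ge zG_{t-1}.$$

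It follows that

$$H_t=\sum_{j=0}^tG_{t-j}(qH)_j\ge aG_t-E\sum_{j=0}^t(j+1)^3z^{-j}G_t\ge z^t(a-C_zE).$$

(b) Pólya's theorem [16], in one variable, states that if a polynomial $q$ is positive on $[0,\infty)$, then $(1+y)^mq(y)$ has nonnegative coefficients for some $m$. Its constant coefficient here is one. Therefore

$$H_N\le\big((1+y)^mq\,H\big)_N=\sum_{i=0}^m\binom mi(qH)_{N-i}\le2^mE.\qquad∎$$

**Lemma A.2 (Small values of the features).** *Let $\phi$ be given by (7), let $k\in\mathbb R^d$ be a unit vector, and let $x\sim N(\mu,s^2I_n)$ with $s\ge1$. For every $\varepsilon\in(0,1)$,*

$$\mathbb P\big(|k^\top\phi(x)|<\varepsilon\langle x\rangle^b\big)\le C_d\,\varepsilon^{1/(2d)}.$$

**Proof.** The event is $|f(\cos x^{(1)})|<\varepsilon\sqrt d$, where $f$ is the polynomial with coefficient vector $k$. Factor $f(c)=a\prod_i(c-\zeta_i)$ over $\mathbb C$. There are at most $d-1$ roots, and $1\le|a|\prod_i(1+|\zeta_i|)$ because $|k|=1$.

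For $c\in[-1,1]$, separating the cases $|\zeta|\le2$ and $|\zeta|>2$ gives

$$\frac{|c-\zeta|}{1+|\zeta|}\ge\frac13\min\{1,|c-\zeta|\}.$$

Thus $|f(c)|\ge3^{-d}\prod_i\min\{1,|c-\zeta_i|\}$. For $\varepsilon$ below a constant depending on $d$, the event forces $\cos x^{(1)}$ into one of at most $d-1$ intervals of length $C_d\varepsilon^{1/d}$.

Since $s\ge1$, the density of $x^{(1)}$ modulo $2\pi$ is bounded by an absolute constant. Hence $\cos x^{(1)}$ lies in an interval of length $\lambda$ with probability at most $C\sqrt\lambda$. This proves the bound for small $\varepsilon$. Enlarging $C_d$ covers the remaining values. ∎
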